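# Below cubic size: Graph encoding with packed numbers and sorting networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many design problems ask for the best graph under an objective that depends on reachability or shortest paths. Zhang and Misener encode these properties for all graphs on at most $n$ nodes with $\Theta(n^3)$ variables and constraints, and prove a bijection between feasible solutions and graphs. This paper obtains such a bijection from a mixed-integer linear system with $O(n^2\log n)$ variables, constraints and nonzero coefficients. The coefficients are integers of magnitude at most $n$. The system covers all digraphs and provides reachability, distance and a shortest path for every pair of nodes. Its size is optimal when the shortest paths may be chosen freely. For reachability in digraphs and for distances in undirected graphs, we reach the optimal size $O(n^2)$. In these two cases, at a polylogarithmic cost, only the adjacency variables need to be integer. We also disprove the symmetry-breaking conjecture of Zhang and Misener and prove a corrected version.

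## 1 Introduction

In molecular design, neural architecture search and network design, the decision variable is a graph. Mixed-integer programming (MIP) can impose structural requirements on this graph and certify optimality, provided that the relevant graph properties are expressed by linear constraints. Building on Xie et al. [2], Zhang and Misener [1] encode reachability, shortest distances and shortest paths. Their main theorem [1, Theorem 1] states that the feasible solutions correspond one-to-one to the labeled graphs with $n_0$ to $n$ nodes. Three limitations remain: (i) the encoding has $\Theta(n^3)$ constraints, (ii) it has $\Theta(n^3)$ binary variables, even when only distances or reachability are wanted, and (iii) its $O(n^2)$ simplification [1, Theorem 2] assumes connectivity and keeps only the distances from one node.

Other formulations model paths in a variable graph through primal and dual shortest-path programs [3], or through exponentially many cuts generated on demand [4]. The closest subcubic construction that we know is due to Janota et al. [5], who encode transitive closure by turning fast matrix multiplication into a circuit. This route gives size $n^{\omega+o(1)}$ for reachability, where the best known bound on the matrix multiplication exponent is $\omega\le 9/4$ [6]. More generally, any circuit for all-pairs reachability or distances must multiply Boolean matrices, and no circuit of nearly quadratic size is known for that task.

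This paper lowers the exponent to $2$, without fast matrix multiplication. First, we store a whole vector in one continuous variable and move such variables through sorting networks. This checks all $n^3$ shortest-path inequalities with a system of size $O(n^2\log n)$ and gives our main result, Theorem 1. Second, we remove the logarithm for reachability and for undirected distances. Third, we show that a linear system of size $O(n^2\log n)$ with no integer variables can multiply Boolean matrices. This yields encodings with the smallest possible number of integer variables. Table 1 lists the results. They concern formulation size in exact arithmetic: unlike [1], we use continuous auxiliary variables, and their values have $O(n\log n)$ bits.

**Paper structure:** Section 2 gives the general encoding and the lower bounds. Section 3 gives the two encodings of size $O(n^2)$. Section 4 removes the auxiliary integer variables and discusses precision. Section 5 treats the symmetry-breaking conjecture of [1], and Section 6 concludes.

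*Table 1: Summary for $n_0=n$. Here $r,d,p$ denote all-pairs reachability, distances and predecessors. The last column bounds the number of integer variables in any formulation (Theorem 2), and hence its size. The encoding of [1] that provides $r$ and $d$ has size $\Theta(n^3)$ and $\Theta(n^3)$ integer variables.*

| Space | Encoded | Result | Size | Integer variables | Lower bound |
|---|---|---|---|---|---|
| digraphs | $r,d,p$ | Theorem 1 | $O(n^2\log n)$ | $O(n^2\log n)$ | $n(n-1)$ |
| digraphs, free routing | $r,d,p$ | Corollary 1 | $O(n^2\log n)$ | $O(n^2\log n)$ | $\Omega(n^2\log n)$ |
| digraphs | $r$ | Theorem 3 | $O(n^2)$ | $O(n^2)$ | $n(n-1)$ |
| undirected graphs | $r,d$ | Theorem 4 | $O(n^2)$ | $O(n^2)$ | $n(n-1)/2$ |
| digraphs | $r$ | Theorem 5 | $O(n^2\log n)$ | $n(n-1)$ | $n(n-1)$ |
| undirected graphs | $r,d$ | Theorem 5 | $O(n^2\log^2 n)$ | $n(n-1)/2$ | $n(n-1)/2$ |

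## 2 General Graph Encoding

Let $n\ge2$ and $1\le n_0\le n$. Write $[n]=\{0,\dots,n-1\}$, and let $\mathbf 1(\cdot)$ be the indicator of a statement. As in [1], the space $\mathcal G_{n_0,n}$ consists of the loopless digraphs with node set $[n_1]$ for some $n_0\le n_1\le n$. The other elements of $[n]$ are treated as isolated nodes. Table 2 lists the variables. We write $r(G)$ and $d(G)$ for the true values on a graph $G$, and $E$ for the matrix $A$ with its diagonal replaced by zeros.

*Table 2: Primary variables, for $u,v\in[n]$. The first four rows follow [1].*

| Variables | Domain | Description |
|---|---|---|
| $A_{v,v}$ | $\{0,1\}$ | presence of node $v$ |
| $A_{u,v},\ u\ne v$ | $\{0,1\}$ | presence of edge $u\to v$ |
| $r_{u,v}$ | $\{0,1\}$ | reachability of $v$ from $u$ |
| $d_{u,v}$ | $[n+1]$ | distance from $u$ to $v$, with $n$ meaning unreachable |
| $p_{u,v}$ | $[n+1]$ | predecessor of $v$ on a shortest path from $u$, with $n$ meaning none |

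A *routing* of $G$ is a matrix $p$ of the following kind. If $u\ne v$ and $u$ reaches $v$, then $p_{u,v}$ is the node before $v$ on some shortest path from $u$ to $v$. Otherwise $p_{u,v}=n$. Each row of a routing is thus a shortest-path tree. Let $p(G)$ be the routing in which every entry is as small as possible.

The *size* of a system is its total number of variables, constraints and nonzero coefficients. All coefficients and constants below are integers bounded by a fixed polynomial in $n$. Their magnitude can be reduced to at most $n$ at a constant factor in size. To replace a term $a\cdot x$, write $|a|$ in base $n$ and introduce continuous variables $x_1=nx$, $x_2=nx_1$, and so on. Constants are handled through a variable fixed to $1$. The new variables are uniquely determined, so we leave this step implicit.

### 2.1 Gadgets

**Definition 1.** A *gadget* for a function $f$ on a set $D$ is a mixed-integer linear system with designated input and output variables and the following property. For every input in $D$, the other variables have exactly one feasible assignment, and in it the output equals $f$ of the input.

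Each of our encodings consists of primary variables, a sequence of gadgets, and further linear constraints. A gadget reads primary variables or earlier outputs, and its input always lies in its set $D$. By induction along the sequence, the primary variables determine all the others. To prove a bijection, it therefore suffices to identify the feasible values of the primary variables.

A linear equation is a gadget for an affine function. We use three other elementary gadgets, where $M$ is a polynomially bounded positive integer.

**Switch:** For $b\in\{0,1\}$ and real $|y|\le M$, the product $z=by$ is given by the usual linearization
$$-Mb\le z\le Mb,\qquad -M(1-b)\le y-z\le M(1-b).$$
Here $z$ is continuous, and $b$ need not be declared integer if its value is already forced to be $0$ or $1$. Switches and linear equations give all Boolean gates.

**Comparison:** For an integer value $|y|\le M$, the bit $b=\mathbf 1(y>0)$ is given by
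$$b\in\{0,1\},\qquad 1-(M+1)(1-b)\le y\le Mb.$$

**Packing and unpacking:** Let $B=2M+1$, and for $c\in\mathbb R^n$ define $\langle c\rangle=\sum_{v\in[n]}c_vB^{-v-1}$. This linear function is computed as $y_0$ in the chain
$$y_n=0,\qquad B\cdot y_v=c_v+y_{v+1},\quad\forall v\in[n],\tag{1}$$
which has size $O(n)$ and no large coefficient. On $\{-M,\dots,M\}^n$ we have $|\langle c\rangle|<1/2$, and the map is injective. Indeed, if $c$ and $c'$ first differ at position $v$, then
$$|\langle c\rangle-\langle c'\rangle|\ge B^{-v-1}-(B-1)\sum_{v<j<n}B^{-j-1}=B^{-n}>0.$$
So if each $c_v$ is declared an integer variable in $[-M,M]$, Eq. (1) is also a gadget that recovers $c$ from the input $y_0=\langle c\rangle$.

Packing is Kronecker substitution. Korec and Wiedermann [7] use it to verify a matrix product with $O(n^2)$ operations on long numbers; see also [8] on the power of long additions. Proposition 1 is a MIP version of their idea.

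**Proposition 1.** *For a binary $n\times n$ matrix $X$ and an integer $n\times n$ matrix $Y$ with polynomially bounded entries, the product $XY$ has a gadget of size $O(n^2)$.*

*Proof.* Let $M$ be $n$ times the bound on the entries of $Y$. Pack each row $Y_w$. By linearity, row $u$ of $XY$ has packing $\sum_wX_{u,w}\langle Y_w\rangle$. These $n$ sums use $n^2$ switches. Unpack each of them. ∎

The main tool is a gadget for the dominance product [9],
$$\mathrm{Dom}(X,Y)_{w,v}=\big|\{u\in[n]:X_{u,w}<Y_{u,v}\}\big|.$$
We use the theorem of Ajtai, Komlós and Szemerédi [10]: for every $N$, some fixed sequence of $O(N\log N)$ compare-and-exchange operations sorts every list of length $N$. Goemans [11] used such networks to formulate the permutahedron.

**Proposition 2.** *For integer $n\times n$ matrices $X,Y$ with polynomially bounded entries, $\mathrm{Dom}(X,Y)$ has a gadget of size $O(n^2\log n)$.*

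*Proof.* Pack with $M=n$. The equations $B\epsilon_0=1$ and $B\epsilon_{v+1}=\epsilon_v$ produce the numbers $\epsilon_v=B^{-v-1}$.

Fix $u$ and form $2n$ items, each with a key and a load:

- for each $w\in[n]$, an $X$-item with key $2X_{u,w}+1$ and load $0$;
- for each $v\in[n]$, a $Y$-item with key $2Y_{u,v}$ and load $\epsilon_v$.

Items of different types never tie. The $X$-item $w$ has a smaller key than the $Y$-item $v$ exactly when $X_{u,w}<Y_{u,v}$.

Pass the items through a sorting network. At a comparator with keys $k,k'$, compute $b=\mathbf 1(k>k')$ and apply the exchange
$$(z,z')\mapsto\big(z+b(z'-z),\ z'-b(z'-z)\big)\tag{2}$$
to the keys and to the loads. This takes one comparison and two switches.

At each position of the sorted list, compute the sum of the loads from that position to the end, using one equation with three terms. Every load and every such sum is the packing of a binary vector, so it lies in $[0,1/2)$.

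Now apply the exchanges (2) to these sums in reverse order, reusing the bits $b$. Each exchange is its own inverse, so every sum arrives at the original position of its item. The $X$-item $w$ receives
$$\sum_{v\in[n]}\mathbf 1(X_{u,w}<Y_{u,v})\,B^{-v-1}.$$
The sum of this quantity over all $u$ is the packing of row $w$ of $\mathrm{Dom}(X,Y)$. The entries of that row are integers between $0$ and $n$, so unpacking recovers them. The size is $O(n\log n)$ for each $u$, plus $O(n^2)$ for the final sums and the unpacking. ∎

### 2.2 Conditions and Formulation

We impose five conditions. The first two are taken from [1].

**Condition $(\mathcal C_1)$:** $A$ describes a graph $G\in\mathcal G_{n_0,n}$. This is Eq. (3a) below.

**Condition $(\mathcal C_2)$:** $r_{v,v}=1$ and $d_{v,v}=0$. For $u\ne v$, either $r_{u,v}=1$ and $1\le d_{u,v}<n$, or $r_{u,v}=0$ and $d_{u,v}=n$. This is Eq. (3b).

**Condition $(\mathcal C_3)$:** $p_{u,v}<n$ exactly when $u\ne v$ and $r_{u,v}=1$. This is Eq. (3c).

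**Condition $(\mathcal C_4)$:** No edge offers a better predecessor, i.e., for every node $u$ and every edge $w\to v$,
$$(d_{u,v}-1,\ p_{u,v})\le_{\rm lex}(d_{u,w},\ w).$$

**Condition $(\mathcal C_5)$:** Every predecessor is valid, i.e., if $w=p_{u,v}<n$, then $w\to v$ is an edge and $d_{u,w}=d_{u,v}-1$.

The last two conditions involve $n^3$ triples $(u,w,v)$. We aggregate them over $u$. Define
$$K_{u,w}=(n+1)d_{u,w}+w,\qquad P_{u,v}=(n+1)(d_{u,v}-1)+p_{u,v},$$
and use Proposition 2 to obtain
$$C=\mathrm{Dom}(K,P),\qquad Q=\mathrm{Dom}(K,P+1)-C,$$
where $P+1$ is taken entrywise. The encoding consists of these gadgets and the constraints below, in which indexes written with different letters are distinct:

$$\sum_{v\in[n]}A_{v,v}\ge n_0,\quad A_{v,v}\ge A_{v+1,v+1},\quad 2A_{u,v}\le A_{u,u}+A_{v,v}\tag{3a}$$
$$r_{v,v}=1,\quad d_{v,v}=0,\quad r_{u,v}\le n-d_{u,v}\le(n-1)\,r_{u,v}\tag{3b}$$
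$$p_{v,v}=n,\quad r_{u,v}\le n-p_{u,v}\le n\,r_{u,v}\tag{3c}$$
$$C_{w,v}\le n\,(1-A_{w,v})\tag{3d}$$
$$Q_{w,v}\le n\,A_{w,v},\quad\sum_{w\ne v}Q_{w,v}=\sum_{u\ne v}r_{u,v}\tag{3e}$$

**Lemma 1.** *Given Eqs. (3a)–(3c), Eq. (3d) is equivalent to $(\mathcal C_4)$, and Eq. (3e) is equivalent to $(\mathcal C_5)$.*

*Proof.* Since $w$ and $p_{u,v}$ lie in $[n+1]$, comparing $K_{u,w}$ with $P_{u,v}$ is the same as comparing $(d_{u,w},w)$ with $(d_{u,v}-1,p_{u,v})$ lexicographically. So $C_{w,v}\le n$ counts the nodes $u$ for which the inequality in $(\mathcal C_4)$ fails. Eq. (3d) says that this count is zero on every edge.

Similarly, $Q_{w,v}$ counts the nodes $u$ with $p_{u,v}=w$ and $d_{u,w}=d_{u,v}-1$. In particular $Q_{v,v}=0$. Fix $v$. A node $u$ contributes at most $1$ to $\sum_{w\ne v}Q_{w,v}$, and it contributes nothing if $p_{u,v}=n$. By $(\mathcal C_3)$, exactly $\sum_{u\ne v}r_{u,v}$ nodes have $p_{u,v}<n$. Hence the equation in (3e) holds exactly when all of them contribute, which is the distance requirement of $(\mathcal C_5)$. Given this, the inequalities in (3e) say exactly that each $p_{u,v}\to v$ is an edge. ∎

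The next lemma is the classical optimality criterion for shortest paths, in our conventions.

**Lemma 2.** *Let $A,r,d$ satisfy $(\mathcal C_1)$ and $(\mathcal C_2)$, and let $G$ be the graph of $A$. Then $r=r(G)$ and $d=d(G)$ if and only if both of the following hold:*

*(i) $d_{u,v}\le d_{u,w}+1$ for every node $u$ and every edge $w\to v$;*

*(ii) whenever $u\ne v$ and $r_{u,v}=1$, some edge $w\to v$ has $d_{u,w}=d_{u,v}-1$.*

*Proof.* The true values satisfy (i): either a shortest path to $w$ extends to a walk to $v$, or the right side is $n+1$. They satisfy (ii) through the last edge of a shortest path.

Conversely, assume (i) and (ii). Applying (i) along a shortest path, starting from $d_{u,u}=0$, gives $d_{u,v}\le d_{u,v}(G)$. This also holds when there is no path, since then $d_{u,v}(G)=n$.

If $d_{u,v}<n$, then $(\mathcal C_2)$ allows us to apply (ii) repeatedly. After $d_{u,v}$ backward steps we reach a node $w$ with $d_{u,w}=0$, and $(\mathcal C_2)$ forces $w=u$. Thus $d_{u,v}(G)\le d_{u,v}$, which also holds trivially when $d_{u,v}=n$. So $d=d(G)$, and $r=r(G)$ follows from $(\mathcal C_2)$. ∎

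**Theorem 1.** *Eq. (3), including its gadgets, has size $O(n^2\log n)$. Projection onto $A$ is a bijection between its feasible domain and $\mathcal G_{n_0,n}$. The solution corresponding to $G$ has $r=r(G)$, $d=d(G)$ and $p=p(G)$.*

*Proof.* The system consists of two dominance gadgets and further constraints of size $O(n^2)$. By Lemma 1, the feasible primary values are those satisfying $(\mathcal C_1)$–$(\mathcal C_5)$.

**Existence:** The true values of a graph $G$ satisfy $(\mathcal C_1)$–$(\mathcal C_3)$ and $(\mathcal C_5)$ by definition. For $(\mathcal C_4)$, take a node $u$ and an edge $w\to v$. Lemma 2 gives $d_{u,v}-1\le d_{u,w}$, so only the case of equality needs attention. In that case $d_{u,w}<n$ and $d_{u,v}\ge1$. Hence $u$ reaches $w$, $v\ne u$, and $w$ is the node before $v$ on a shortest path from $u$. Therefore $p_{u,v}(G)\le w$.

**Uniqueness:** For any feasible $(A,r,d,p)$ with graph $G$, we obtain in turn:
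$$
\begin{aligned}
&\text{(i) and (ii) of Lemma 2 hold}&&\longleftarrow\text{Conditions }(\mathcal C_4)+(\mathcal C_5)\\
&r=r(G),\ d=d(G)&&\longleftarrow\text{Lemma 2}\\
&p\text{ is a routing of }G&&\longleftarrow\text{Conditions }(\mathcal C_3)+(\mathcal C_5)
\end{aligned}
$$
If $w=p_{u,v}(G)<n$, the first coordinates in $(\mathcal C_4)$ are equal, so $p_{u,v}\le w$. Since $p(G)$ is the smallest routing, $p=p(G)$. ∎

The encoding supports the following additions.

**Path variables:** For distinct $u,v,w$, the variable $\delta_{u,v}^w$ of [1] indicates whether $w$ lies on some shortest path from $u$ to $v$. There, these variables are needed to force the distances. Here they are optional, because
$$\delta_{u,v}^w=r_{u,v}\cdot\mathbf 1(d_{u,w}+d_{w,v}\le d_{u,v}).$$
Any $m$ of them can be added with size $O(m)$. Adding all of them recovers the bijection of [1, Theorem 1] with every original variable.

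**Subspaces:** The restrictions in [1] to undirected graphs, strongly connected digraphs, acyclic digraphs (DAGs), and DAGs with one source and one sink need only $A$ and $r$. They have size $O(n^2)$ once the degrees have their own variables. Weak connectivity uses a second copy of the encoding for the underlying graph. So the size bound of Theorem 1 holds for all six spaces in [1, Table 1].

**Free routing:** One may prefer to let the optimizer choose among the shortest paths.

**Corollary 1.** *Replace $C$ in Eq. (3d) by $\mathrm{Dom}(d,d-1)$, keeping $Q$ unchanged. The size remains $O(n^2\log n)$, and the feasible domain is in bijection with the pairs $(G,p)$ where $G\in\mathcal G_{n_0,n}$ and $p$ is a routing of $G$.*

*Proof.* Eq. (3d) now states Lemma 2(i), and $(\mathcal C_5)$ still implies Lemma 2(ii). So $r$ and $d$ must take their true values, and these values satisfy the new Eq. (3d). Given them, $(\mathcal C_3)$ and $(\mathcal C_5)$ say exactly that $p$ is a routing. ∎

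### 2.3 Lower Bounds

We use the midpoint argument of Lubin et al. [12] and the ternary progression-free set of Erdős and Turán [13].

**Theorem 2.** *Consider a mixed-integer linear system with arbitrary coefficients and any number of constraints and continuous variables.*

*(a) If its projection onto $A$ is $\mathcal G_{n_0,n}$, it has at least $n(n-1)$ integer variables. For the subspace of undirected graphs, the bound is $n(n-1)/2$.*

*(b) If its projection onto $(A,p)$ is the set of pairs in Corollary 1, it has at least $(1-o(1))\,n^2\log_3n$ integer variables.*

*Proof.* Suppose that the projection contains $N$ points, no two of which have their midpoint in the projection. Choose a feasible solution above each point. If two of these solutions agreed modulo $2$ in every integer variable, their midpoint would be feasible. So there are at least $\log_2N$ integer variables.

For (a), take all graphs of the space that have $n$ nodes. The midpoint of two different adjacency matrices is not binary.

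For (b), let $k=\lfloor\log_3n\rfloor$, and let $W$ be the set of the $2^k$ integers in $[3^k]$ whose ternary digits are all $0$ or $1$. If $a,b,c\in W$ and $a+b=2c$, then neither side has a carry, so $a=b$. Put $U=[n]\setminus W$, and let $G$ be the complete bipartite graph between $U$ and $W$, with edges in both directions.

For distinct $u,v\in U$, the admissible values of $p_{u,v}$ are exactly the elements of $W$, and these entries can be chosen independently. Fixing the other entries gives $2^{k|U|(|U|-1)}$ routings, and no midpoint of two of them is a routing. The bound follows from $|U|=n-2^k=n-o(n)$. ∎

## 3 Simplified Encoding using Matrix Products

The logarithm in Theorem 1 comes from sorting. This section treats two cases in which a constant number of matrix products is enough. Neither case assumes connectivity. Matrix inequalities are entrywise.

### 3.1 Reachability

The primary variables are $A$, $r$, and two integer vectors $h^\to,h^\gets\in[n]^n$. Switches and comparisons give
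$$e_{u,v}=r_{u,v}\,r_{v,u},\qquad s=r-e,\qquad H_{u,v}=e_{u,v}E_{u,v},\qquad\lambda_v=\mathbf 1\Big(\sum_{u<v}e_{u,v}>0\Big).$$

**Condition $(\mathcal R_1)$:** $r$ is reflexive, contains every edge, and is transitive:
$$r_{v,v}=1,\qquad E\le r,\qquad r^2\le n\,r.\tag{4a}$$
Then $e$ is an equivalence relation and $s$ is a strict partial order. The nodes with $\lambda_v=0$ are the smallest nodes of the classes of $e$. We call them *leaders*.

**Condition $(\mathcal R_2)$:** Comparable classes with no class between them are joined by an edge:
$$s\le s^2+eEe.\tag{4b}$$

**Condition $(\mathcal R_3)$:** Each class is strongly connected. We adapt the single-source encoding of [1, Section 3] to several sources. For both $(F,h)=(H,h^\to)$ and $(F,h)=(H^T,h^\gets)$, and for all $v,w\in[n]$, require
$$h_v\le n\lambda_v,\qquad h_v\le h_w+1+n(1-F_{w,v}),\qquad\sum_{x\in[n]}F_{x,v}\,\mathbf 1(h_x<h_v)\ge\lambda_v.\tag{4c}$$

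**Theorem 3.** *Eqs. (3a) and (4), including their gadgets, have size $O(n^2)$. Projection onto $A$ is a bijection between their feasible domain and $\mathcal G_{n_0,n}$, and the solution corresponding to $G$ has $r=r(G)$.*

*Proof.* The matrices $r^2$, $s^2$, $Ee$ and $e(Ee)$ come from Proposition 1. Everything else uses $O(n^2)$ switches, comparisons and linear terms.

Consider Eq. (4c) first. By its last inequality, we can walk backward in $F$ from any node $v$, strictly decreasing $h$, and reach a leader within $h_v$ steps. By the first two inequalities, $h_v$ is at most the length of any path in $F$ from a leader to $v$. So every node is reachable from a leader, and $h$ is the distance from the set of leaders. Conversely, these distances satisfy Eq. (4c) whenever they are all finite.

Given Eq. (4a), the edges of $H$ are the edges of $G$ inside classes, and each class has one leader. Thus Eq. (4c) is solvable exactly when each class induces a strongly connected subgraph, and its solution is then unique.

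**Existence:** Let $r=r(G)$. Eq. (4a) holds, and the classes are the strongly connected components, so Eq. (4c) is solvable. If $s_{u,v}=1$, take a path from $u$ to $v$. If it visits a third class, then $(s^2)_{u,v}\ge1$. Otherwise it has an edge from the class of $u$ to the class of $v$, so $(eEe)_{u,v}\ge1$.

**Uniqueness:** Eq. (4a) gives $r\ge r(G)$. Suppose that $r_{u,v}=1$. If $e_{u,v}=1$, then $u$ reaches $v$ inside their class. Otherwise take a longest chain $u=u_0,\dots,u_m=v$ with $s_{u_i,u_{i+1}}=1$ for all $i$. By maximality $(s^2)_{u_i,u_{i+1}}=0$, so Eq. (4b) gives an edge from the class of $u_i$ to the class of $u_{i+1}$. The classes are strongly connected, so $u$ reaches $v$. Hence $r=r(G)$. ∎

### 3.2 Undirected Graphs

In an undirected graph, the distances from $u$ to two adjacent nodes differ by at most $1$. Their difference is therefore determined by residues modulo $3$, a fact used by Seidel [14]. We show that one equation for each pair of nodes enforces this property. A related Laplacian equation describes the distance matrices of trees in [15].

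The primary variables are $A,r,d$, with $A$ symmetric. The residues are given by the gadget
$$d_{u,v}=3z_{u,v}+Y^1_{u,v}+2Y^2_{u,v},\qquad Y^0_{u,v}+Y^1_{u,v}+Y^2_{u,v}=1,$$
with $z_{u,v}$ integer and $Y^i_{u,v}$ binary. With superscripts taken modulo $3$, define
$$N^\pm_{u,v}=\sum_{i=0}^2Y^i_{u,v}\,(Y^{i\pm1}E)_{u,v},\qquad\Lambda_{u,v}=\sum_{w\in[n]}E_{w,v}\,(d_{u,v}-d_{u,w}).$$
Thus $N^\pm_{u,v}$ counts the neighbors $w$ of $v$ with $d_{u,w}\equiv d_{u,v}\pm1\pmod3$. We require
$$A=A^T,\qquad\Lambda=N^--N^+,\qquad N^-_{u,v}\ge r_{u,v},\quad\forall u\ne v.\tag{5}$$

**Theorem 4.** *Eqs. (3a), (3b) and (5), including their gadgets, have size $O(n^2)$. Projection onto $A$ is a bijection between their feasible domain and the undirected graphs in $\mathcal G_{n_0,n}$, and the solution corresponding to $G$ has $r=r(G)$ and $d=d(G)$.*

*Proof.* The matrices $N^\pm$ need three matrix products and $O(n^2)$ switches. For $\Lambda$, pack the columns of $d$ with $M=n^2$. Column $v$ of $\Lambda$ has packing $\sum_wE_{w,v}(\langle d_{\cdot,v}\rangle-\langle d_{\cdot,w}\rangle)$, which we compute with $n$ switches and unpack. The total size is $O(n^2)$.

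Fix $u$. Let $\Delta_{v,w}=d_{u,v}-d_{u,w}$, and let $\theta_{v,w}\in\{-1,0,1\}$ be its residue modulo $3$. Both change sign when $v$ and $w$ are exchanged. Row $u$ of the equation $\Lambda=N^--N^+$ reads
$$\sum_{w\in[n]}E_{w,v}\,(\Delta_{v,w}-\theta_{v,w})=0,\qquad\forall v\in[n].\tag{6}$$
This holds if $|\Delta_{v,w}|\le1$ on every edge. Conversely, multiplying Eq. (6) by $d_{u,v}$ and summing over $v$ gives
$$\sum_{\text{edges }\{v,w\}}\Delta_{v,w}\,(\Delta_{v,w}-\theta_{v,w})=0.$$
A term is zero if $|\Delta_{v,w}|\le1$ and positive otherwise. So $|\Delta_{v,w}|\le1$ on every edge.

Hence $\Lambda=N^--N^+$ is equivalent to Lemma 2(i). When it holds, $N^-_{u,v}$ counts the neighbors $w$ with $d_{u,w}=d_{u,v}-1$, so the last constraint of Eq. (5) is Lemma 2(ii). Lemma 2 now gives both existence and uniqueness. ∎

## 4 Encoding without Extra Integer Variables

Unpacking uses integer variables. This section shows that they can be avoided if the sum of the squares of the packed numbers is available. For a matrix product, that sum is cheap to compute.

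### 4.1 Continuous Gadgets

For $\beta\in\{0,1\}^k$, let $\tau(\beta)=\sum_{j\in[k]}(2\beta_j-1)2^{-j-1}$. Call $\beta$ *$L$-mixed* if no $L$ consecutive bits are all equal. The folding recursion below is a centered form of Yarotsky's sawtooth approximation of $x^2$ [16], which Beach et al. [17] brought into MIP. We use it in the opposite direction, recovering the bits from the square.

**Lemma 3.** *Let $L=O(\log n)$. There is a gadget of size $O(nk)$, with no integer variables, that recovers any $n$ strings $\beta^0,\dots,\beta^{n-1}\in\{0,1\}^k$ that are $L$-mixed from the numbers $\tau(\beta^u)$ and $\Omega=\sum_u\tau(\beta^u)^2$.*

*Proof.* For each string, omitting the superscript $u$, introduce continuous variables subject to the following constraints for all $i\in[k]$:
$$t_0=\tau(\beta),\qquad t_k=q_k=0,\qquad4q_i=q_{i+1}+2t_{i+1}+1,\tag{7a}$$
$$0\le g_i\le2^L(t_{i+1}+1-2t_i),\qquad0\le1-g_i\le2^L(t_{i+1}+1+2t_i).\tag{7b}$$
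Link the strings by the single equation $\sum_uq_0^u=\Omega$.

Eq. (7b) implies $t_{i+1}+1\ge2|t_i|$. Eq. (7a) gives
$$4(q_i-t_i^2)=(q_{i+1}-t_{i+1}^2)+\big((t_{i+1}+1)^2-4t_i^2\big),$$
and therefore
$$q_0-t_0^2=\sum_{i\in[k]}4^{-i-1}\big((t_{i+1}+1)^2-4t_i^2\big).$$
Every term on the right is nonnegative. So, given Eq. (7), the linking equation holds exactly when
$$t_{i+1}=2|t_i|-1\tag{8}$$
for all strings and all $i\in[k]$. This determines $t$, and Eq. (7a) then determines $q$.

It remains to check that this sequence is feasible and determines $g$. Let $\sigma_j=2\beta_j-1$, $\sigma_{-1}=1$, and $\tau_i=\sum_{i\le j<k}\sigma_j2^{i-j-1}$. For $i\in[k]$ we have $2\tau_i=\sigma_i+\tau_{i+1}$ and
$$\sigma_i\tau_i=2^{i-k}+\sum_{j>i:\ \sigma_j=\sigma_i}2^{i-j}\ge2^{-L}.$$
The inequality follows from the first term if $k-i\le L$. Otherwise one of the $L$ bits after position $i$ equals $\beta_i$, because $\beta$ is $L$-mixed.

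By induction, Eq. (8) gives $t_i=\sigma_{i-1}\tau_i$, since $2|t_i|-1=2\sigma_i\tau_i-1=\sigma_i\tau_{i+1}$. In particular $t_k=0$, as required, and $|t_i|\ge2^{-L}$ for $i\in[k]$. Thus one upper bound in Eq. (7b) is $0$ and the other is at least $4$. The unique feasible value of $g_i$ is
$$g_i=\mathbf 1(t_i<0)=\mathbf 1(\sigma_{i-1}\ne\sigma_i).$$
Finally, Boolean gates compute $\beta_i=\beta_{i-1}\oplus g_i$, starting from $\beta_{-1}=1$. ∎

**Proposition 3.** *The Boolean product of binary $n\times n$ matrices $X,Y$ has a gadget of size $O(n^2\log n)$ with no integer variables.*

*Proof.* Let $Z=XY$ over the integers. Put $L=\lceil\log_2(n+1)\rceil+2$, $B=2^L$ and $k=nL$. Let $\beta^u$ be the concatenation, over $v\in[n]$, of the $L$-bit expansions of $4Z_{u,v}+1$. Every block ends in $01$, and any $L$ consecutive positions cover all residues modulo $L$. So $\beta^u$ is $L$-mixed. Writing $\tau^u=\tau(\beta^u)$, we have
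$$\tau^u=\sum_v(8Z_{u,v}+3-B)B^{-v-1}=\kappa+\sum_wX_{u,w}\,\eta_w,\tag{9}$$
where $\kappa=\sum_v(3-B)B^{-v-1}$ and $\eta_w=\sum_v8Y_{w,v}B^{-v-1}$. Note that $|\tau^u|<1$ and $0\le\eta_w<1$.

Let $\xi$ be any number already computed, with $|\xi|\le n$. Each of $\kappa\xi$ and $\eta_w\xi$ has a gadget of size $O(n)$ without integer variables: use the chain (1) in base $B$ with $c_v=(3-B)\xi$, or with $c_v=8Y_{w,v}\xi$ obtained from switches.

Taking $\xi=1$ gives $\kappa$ and all $\eta_w$. Eq. (9) then gives all $\tau^u$ with $n^2$ switches. Next, multiplying Eq. (9) by $\tau^u$ and summing gives
$$\Omega=\sum_u(\tau^u)^2=\kappa\Big(\sum_u\tau^u\Big)+\sum_w\eta_w\Big(\sum_uX_{u,w}\,\tau^u\Big).$$
The $n+1$ sums in parentheses need $n^2$ switches in total and have magnitude at most $n$. Using each of them as $\xi$, we obtain $\Omega$ with size $O(n^2)$.

Lemma 3 now recovers all bits with size $O(nk)=O(n^2\log n)$. Entry $(u,v)$ of the Boolean product is the OR of the $L-2$ bits of $Z_{u,v}$. ∎

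### 4.2 Reachability and Undirected Distances

**Theorem 5.** *The bijections of Theorems 3 and 4, with the same values of $r$ and $d$, are also realized by systems whose only integer variables are the entries of $A$. The sizes are $O(n^2\log n)$ and $O(n^2\log^2n)$, respectively. For $n_0=n$, the numbers of integer variables can be taken to be $n(n-1)$ and $n(n-1)/2$, which are the minimum possible.*

*Proof.* The only primary variable is $A$, subject to Eq. (3a) and, in the second case, $A=A^T$. We compute everything else with Proposition 3, Boolean gates and linear equations. All matrix products in this proof are Boolean.

**Case I: Reachability.** The matrix $r(G)$ is the reflexive transitive closure $E^*$. Pad $E$ with isolated nodes until its order is a power of two, and split it into four equal blocks. The standard closure formula [18, Chapter 5] states that, with $U=E_{22}^*$ and $V=(E_{11}\vee E_{12}UE_{21})^*$,
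$$E^*=\begin{pmatrix}V&VE_{12}U\\UE_{21}V&U\vee UE_{21}VE_{12}U\end{pmatrix}.$$
The size of the recursive construction satisfies $T(n)=2T(n/2)+O(n^2\log n)$, so $T(n)=O(n^2\log n)$.

**Case II: Undirected distances.** We follow Seidel's recursion [14]. Let $m=\lceil\log_2n\rceil$, $R_0=I+E$ and $R_{i+1}=R_iR_i$, so that $r=R_m$. Let $G_i$ have adjacency matrix $R_i-I$. Let $D^i_{u,v}$ be the distance in $G_i$, with value $0$ for unreachable pairs. Then $D^m=R_m-I$ and $D^{i+1}=\lceil D^i/2\rceil$. Hence
$$D^i=2D^{i+1}-o^i,\qquad\text{where }o^i_{u,v}=\mathbf 1(D^i_{u,v}\text{ is odd}).$$

We claim that $o^i_{u,v}=1$ exactly when some neighbor $w$ of $v$ in $G_i$ has $D^{i+1}_{u,w}\equiv D^{i+1}_{u,v}-1\pmod3$. If $D^i_{u,v}$ is odd, the predecessor $w$ of $v$ on a shortest path in $G_i$ has $D^{i+1}_{u,w}=D^{i+1}_{u,v}-1$. If $D^i_{u,v}=2a$, every neighbor $w$ has $|D^i_{u,w}-2a|\le1$, including in the unreachable case. So $D^{i+1}_{u,w}\in\{a,a+1\}$, and neither value is congruent to $a-1$. This proves the claim.

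Maintain the three indicator matrices of the residues of $D^{i+1}$ modulo $3$. By the claim, three Boolean products and $O(n^2)$ gates give $o^i$, and then the indicator matrices for $D^i$. A linear equation gives $D^i$ itself. Finally, $d_{u,v}=D^0_{u,v}+n(1-r_{u,v})$. The construction uses $O(\log n)$ products, so its size is $O(n^2\log^2n)$.

If $n_0=n$, the diagonal of $A$ is constant. In the undirected case only the entries above the diagonal need to be declared integer. Minimality is Theorem 2(a). ∎

### 4.3 Discussion

Our systems have small coefficients, but their continuous variables take rational values with $O(n\log n)$ bits. Floating-point tolerances would destroy the later digits for large $n$. We therefore make no claim about solver performance, nor about the strength of the continuous relaxations. The networks of [10] also have very large constants. Batcher's networks [19] avoid these and give size $O(n^2\log^2n)$ in Theorem 1.

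If a pure integer program is required, multiply the packed variables of Sections 2 and 3 by $B^n$. The size is unchanged, but the coefficients then have $O(n\log n)$ bits.

Avoiding long numbers altogether appears much harder. Suppose that a reachability encoding has size $S$, and that all its variables and coefficients are polynomially bounded integers. Its feasibility can be checked by a Boolean circuit of size $S\cdot(\log n)^{O(1)}$. On graphs with three layers, this is a nondeterministic circuit for Boolean matrix multiplication. We know of no such circuit of nearly quadratic size; see [20] for the related algorithmic question.

## 5 Symmetry Breaking

The symmetry-breaking constraints of [1] for DAGs use only $r$, so they apply to each of our digraph encodings. Consider a DAG indexed by $[n]$. Let $\mathcal S(v)$ be the set of other nodes that $v$ reaches, and $\mathcal A(v)$ the set of other nodes that reach $v$.

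For $S\subseteq[n]$, put $\mathrm{wt}(S)=\sum_{u\in S}2^{n-1-u}$. Of two different sets, the heavier one contains the smallest element of their symmetric difference. Zhang and Misener prove that every weakly connected DAG has an indexing with
$$\mathrm{wt}(\mathcal S(v))\ge\mathrm{wt}(\mathcal S(v+1)),\qquad\forall v\in[n-1].\tag{10}$$
Their Conjecture 1, which they verify for $n\le7$, asserts that one can also require
$$\mathcal S(v)=\mathcal S(v+1)\ \Rightarrow\ \mathrm{wt}(\mathcal A(v))\ge\mathrm{wt}(\mathcal A(v+1)),\qquad\forall v\in[n-1].\tag{11}$$

**Theorem 6.** *For every $n\ge9$, some weakly connected DAG with $n$ nodes has no indexing that satisfies both Eq. (10) and Eq. (11).*

*Proof.* For $n=9$, take nodes $a_i,b_i,c_i$ for $i\in\mathbb Z_3$, with edges
$$a_i\to b_i,\qquad b_i\to c_i,\qquad a_i\to c_{i+1}.$$
The underlying graph is a cycle of length $9$. We have
$$\mathcal S(a_i)=\{b_i,c_i,c_{i+1}\},\quad\mathcal S(b_i)=\{c_i\},\quad\mathcal S(c_i)=\emptyset,\quad\mathcal A(c_i)=\{a_i,a_{i-1},b_i\}.$$

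Assume Eq. (10). The $c$-nodes come last, as their successor sets are empty. The earliest element of $\mathcal S(a_i)$ is therefore $b_i$, and all $a$-nodes precede all $b$-nodes. Moreover, $a_i$ precedes $a_j$ exactly when $b_i$ precedes $b_j$, which happens exactly when $c_i$ precedes $c_j$. So the three groups use the same order of subscripts. By cyclic symmetry, assume that subscript $0$ comes first.

**Case I:** The order is $0,1,2$. Then $c_0,c_1$ have indexes $6,7$ and ancestor sets $\{0,2,3\}$ and $\{0,1,4\}$.

**Case II:** The order is $0,2,1$. Then $c_2,c_1$ have indexes $7,8$ and ancestor sets $\{1,2,4\}$ and $\{0,2,5\}$.

In both cases the second set is heavier, so Eq. (11) fails.

For $n>9$, add a directed path of $n-9$ nodes whose last node points to every $a_i$. By Eq. (10), the new nodes precede the old ones. They belong to all three sets $\mathcal A(c_i)$, so the comparisons above are unchanged. ∎

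The statement becomes true if the latest ancestor is made the most significant one. The proof is an extremal argument of the kind used for doubly lexical orderings [21].

**Theorem 7.** *Every DAG has an indexing that satisfies Eq. (10) and*
$$\mathcal S(v)=\mathcal S(v+1)\ \Rightarrow\ \sum_{u\in\mathcal A(v)}2^u\le\sum_{u\in\mathcal A(v+1)}2^u,\qquad\forall v\in[n-1].\tag{12}$$

*Proof.* Write $\rho_v=\mathrm{wt}(\mathcal S(v))$. Among all topological orderings, choose one that minimizes $(\rho_{n-1},\dots,\rho_0)$ lexicographically. Fix $v\in[n-1]$. If $v$ reaches $v+1$, then $\mathcal S(v)\supsetneq\mathcal S(v+1)$, and both requirements hold at $v$.

Otherwise, exchanging the indexes $v$ and $v+1$ gives another topological ordering. No node with index at least $v$ has a successor in $\{v,v+1\}$. So the exchange swaps $\rho_v$ with $\rho_{v+1}$ and preserves $\rho_u$ for $u>v+1$. Minimality gives $\rho_v\ge\rho_{v+1}$.

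Suppose that $\mathcal S(v)=\mathcal S(v+1)$ and that the ancestor sets differ. Let $u<v$ be the largest index in their symmetric difference. The exchange preserves $\rho_{u'}$ for all $u'>u$, and it decreases $\rho_u$ if $u\in\mathcal A(v)$. Hence $u\in\mathcal A(v+1)$, which gives Eq. (12). ∎

## 6 Conclusion

All-pairs reachability, distances and shortest paths of an arbitrary variable digraph can be encoded with size $O(n^2\log n)$, with small coefficients and exactly one feasible solution for each graph. The optimal size is $\Theta(n^2\log n)$ with free routing, and $\Theta(n^2)$ for reachability and for undirected distances. The last two also have nearly quadratic encodings with no integer variables beyond adjacency. Questions left open include (i) whether directed distances alone admit size $O(n^2)$, (ii) whether they admit nearly quadratic size when only $A$ is integer, and (iii) how far the precision of the continuous variables can be reduced.
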